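# SEQUENTIAL VERSUS SIMULTANEOUS QUERIES IN ROBUST OPTIMIZATION WITH INFORMATION DISCOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many uncertain parameters must be queried at once to do as well as the best strategy that makes $q$ queries one after the other. The uncertainty set is convex and compact, and the uncertain functions are nonnegative and concave in the parameters. For a single uncertain function and any compact recourse set, we show that rounds of $q_1,\dots,q_T$ queries can be replaced without loss by one round of $\prod_t(q_t+1)-1$ queries, and that no smaller number works in general. For convex recourse and a fixed number $m\ge2$ of uncertain constraints, $O(2^q\varepsilon^{1-m})$ queries lose at most a factor $1+\varepsilon$. This is tight up to logarithmic factors in $1/\varepsilon$ once $q$ exceeds a constant times $\log\log(1/\varepsilon)$. The exponential overhead disappears for downward monotone sets of bounded budget. There, for fixed $\varepsilon<1/2$, the worst-case answer is $\Theta(q)$ for convex recourse with fixed $m\ge2$, and $\Theta(q^2)$ for a single uncertain function with discrete recourse. In the former case, with polyhedral data, one linear program finds the $O(q)$ queries in polynomial time.

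*Key words and phrases.* robust optimization, decision-dependent information discovery, adaptivity gap, Helly's theorem, budgeted uncertainty.

## 1. INTRODUCTION

In robust optimization with decision-dependent information discovery (DDID), the decision maker measures some of the uncertain parameters and then takes a decision that must withstand every value of the others. The measurements may be ordered in one batch, or in several rounds so that each answer guides the next query. Vayanos et al. (2026) formulated both variants. Most later algorithms address a single batch, which raises a basic question: what is given up by not querying sequentially? We study how many simultaneous queries are needed to make up for the loss. Since answers are real numbers, the second query of a sequential strategy can already be any of the $n$ parameters. It is therefore not obvious that a number independent of $n$ suffices.

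We consider an uncertainty set $\Xi\subseteq\mathbb R^n$, a recourse set $\mathcal Y$, and functions $f_1,\dots,f_m$ on $\mathcal Y\times\Xi$. If the parameters in $S\subseteq[n]$ are queried in scenario $\mu$, the scenarios that remain possible form the set $\Xi(S,\mu):=\{\xi\in\Xi:\xi_S=\mu_S\}$. We let

$$F_i(y,S,\mu):=\max_{\xi\in\Xi(S,\mu)}f_i(y,\xi),\qquad \phi_S(\mu):=\min_{y\in\mathcal Y}\max_{i\in[m]}F_i(y,S,\mu),\qquad \Phi(S):=\sup_{\mu\in\Xi}\phi_S(\mu).$$

The problem with $Q$ simultaneous queries is

$$z_{\rm sim}(Q):=\min_{|S|\le Q}\Phi(S).\tag{SIM}$$

A *strategy with schedule* $(q_1,\dots,q_T)$ queries at most $q_t$ parameters in round $t$, chosen as an arbitrary function of the earlier answers. Let $S(\mu)$ be the set of all parameters it queries in scenario $\mu$. The scenarios that produce the same answers as $\mu$ are exactly those in $\Xi(S(\mu),\mu)$, so the *value* of the strategy is $\sup_\mu\phi_{S(\mu)}(\mu)$. The sequential problem is

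$$z(q_1,\dots,q_T):=\inf_{\text{strategies}}\ \sup_{\mu\in\Xi}\phi_{S(\mu)}(\mu).\tag{SEQ}$$

We write $z_{\rm seq}(q):=z(1,\dots,1)$ for $q\ge1$ rounds of one query. This is the best schedule with $q$ queries in total.

**Assumption 1.** *The sets $\Xi$ and $\mathcal Y$ are nonempty and compact, and $\Xi$ is convex. Each $f_i$ is continuous, nonnegative, and concave in $\xi$. Moreover, one of the following holds:*

*(A) $m=1$;*

*(B) $\mathcal Y$ is convex and each $f_i$ is convex in $y$.*

This assumption is in force throughout. Case (A) contains cost uncertainty with discrete recourse, as studied by Paradiso et al. (2025) and Omer et al. (2024).

Case (B) contains the model of Karabas et al. (2026), which has continuous recourse and uncertain constraints $g_i(y,\xi)\le0$. To see this, fix the first-stage decision and a bound $\theta$ on the cost. Let $\mathcal Y$, assumed bounded, collect this bound and the deterministic constraints. Choose $b_i>0$ with $g_i\ge-b_i$ on $\mathcal Y\times\Xi$, and set $f_i:=1+g_i/b_i$. Then $S$ guarantees cost $\theta$ if and only if $\Phi(S)\le1$, while $\Phi(S)\le1+\varepsilon$ means that constraint $i$ is violated by at most $\varepsilon b_i$.

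Our starting point is the analysis of Karabas et al. (2026). They show that discovery has no value when recourse is continuous and only one constraint is uncertain. For several constraints, they exploit downward monotonicity of $\Xi$ to design a heuristic based on affine decision rules, and they ask for methods that do not restrict the recourse policy. The three features they single out, namely the number of uncertain constraints, continuity of the recourse, and downward monotonicity, turn out to govern the value of sequential querying as well.

Other work on the single-batch problem includes the NP-completeness result of Chen et al. (2026) and the characterization by Bennouna et al. (2026) of query sets that determine an optimal solution of a linear program. The closest to our first argument is Kurtz (2024), who combines concavity of $F_1$ in $\mu$ with a Helly-type theorem to bound the number of recourse plans needed after one batch.

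Adaptive and nonadaptive measurements have long been compared in information-based complexity. For approximating a linear map on a symmetric convex set, adaptivity improves the error by at most a factor of two (Gal and Micchelli 1980; Traub and Woźniakowski 1980). Without symmetry it can help much more. When all linear functionals may be measured, Novak (1995) and Krieg et al. (2024) bound the gain by polynomial factors in the number of measurements. In contrast, we consider optimization problems with a prescribed list of possible queries, preserve the value exactly or up to $1+\varepsilon$, and count the additional queries. Stochastic probing has a similar notion of adaptivity gap (Gupta et al. 2017), but relies on independent random parameters. We are not aware of an earlier bound of our kind for DDID.

**Contributions.** Table 1 summarizes the results. In Section 3, we prove that in case (A) every schedule $(q_1,\dots,q_T)$ is matched exactly by $\prod_t(q_t+1)-1$ simultaneous queries, and that this number is optimal for every schedule. In this count, a real-valued answer is worth exactly one bit. In case (B) the bound acquires a factor $O(\varepsilon^{1-m})$ for fixed $m$, and we show that both factors are needed together, up to logarithmic terms.

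In Section 4, we turn to downward monotone sets. The relevant parameter is a *budget* $\Gamma$, defined in Section 2.2, which extends that of Bertsimas and Sim (2004). The overhead in $q$ drops to linear in case (B) and to quadratic in case (A), and both orders are optimal. For a polytope with $L$ knapsack rows and upper bounds on the parameters, $\Gamma$ may be replaced by $L$ when the $f_i$ are nondecreasing in $\xi$.

The linear bound is constructive. For polyhedral data and fixed $m$, a linear program of polynomial size returns a lower bound on $z_{\rm seq}(q)$ and a batch whose value is within $1+\varepsilon$ of that bound. It uses no decision rule and no binary query variable. This is an approximation with extra queries, and it does not settle the exact solution of (SIM).

TABLE 1. Number $Q$ of simultaneous queries that gives $z_{\rm sim}(Q)\le(1+\varepsilon)z_{\rm seq}(q)$, for $\varepsilon\le1$. In case (B), $m\ge2$ is fixed and constants depend on $m$.

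| Set $\Xi$ | Case | Sufficient | Necessary on some instance |
|---|---|---|---|
| convex | (A), $\varepsilon=0$ | $2^q-1$ | $2^q-1$ |
| convex | (B), $\varepsilon>0$ | $O(2^q\varepsilon^{1-m})$ | the same up to logarithms in $1/\varepsilon$, for small $\varepsilon$ and $q\ge C_m\log\log(1/\varepsilon)$ |
| downward monotone | (B), $\varepsilon>0$ | $O(\Gamma q\,\varepsilon^{-m-1})$ | $\Omega(q)$, for $\varepsilon<1/2$ |
| downward monotone | (A), $\varepsilon>0$ | $O(\Gamma q^2\varepsilon^{-2})$ | $\Omega(q^2)$ |

**Remark 1.** The upper bounds hold for each first-stage decision, hence also when that decision is optimized before the first query. They remain valid if the sequential strategy must fix part of $y$ between rounds, since this can only increase its value.

**Notation.** We write $[n]:=\{1,\dots,n\}$, $\Delta_m$ for the set of probability vectors in $\mathbb R^m$, $\mathbf 1_S$ for the indicator vector of $S$, and $\xi\wedge u$ for the componentwise minimum. Logarithms are in base 2. There are finitely many sets $S$, so it suffices to prove each upper bound for a fixed strategy of value at most $z$, where $z>0$, and then let $z$ decrease to the infimum.

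## 2. BASIC PROPERTIES

This section prepares two reductions. The first replaces the $m$ constraints by finitely many weighted sums. The second removes the upper bounds from a knapsack uncertainty set.

### 2.1. Aggregating the constraints

For $\lambda\in\Delta_m$, let

$$\phi^\lambda_S(\mu):=\min_{y\in\mathcal Y}\sum_{i=1}^m\lambda_iF_i(y,S,\mu).$$

Each term has its own worst-case scenario. Unlike $\phi_S$, this function is always concave.

**Lemma 1.** *The function $\phi^\lambda_S$ is concave on $\Xi$ and satisfies $\phi^\lambda_S\le\phi_S$. If $S\subseteq S'$, then $\phi^\lambda_{S'}\le\phi^\lambda_S$.*

*Proof.* A convex combination of points of $\Xi(S,\mu)$ and $\Xi(S,\mu')$ belongs to $\Xi(S,\mu'')$, where $\mu''$ is the same combination of $\mu$ and $\mu'$. Hence $F_i(y,S,\cdot)$ is concave. Nonnegative sums and minima preserve concavity. The other claims follow from the definitions. $\square$

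In case (A), we have $\phi_S=\phi_S^1$. In case (B), a standard grid of multipliers recovers $\phi_S$ approximately.

**Lemma 2.** *Let (B) hold and $\delta\in(0,1]$. There is a set $\Lambda_\delta\subseteq\Delta_m$, depending only on $m$ and $\delta$, such that $|\Lambda_\delta|\le(11/\delta)^{m-1}$ and*

$$\phi_S(\mu)\le(1+\delta)\max_{\lambda\in\Lambda_\delta}\phi_S^\lambda(\mu)\qquad\text{for all }S\text{ and }\mu.$$

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. Each $F_i$ is convex and continuous in $y$, and the minimax theorem (Sion 1958) gives $\phi_S(\mu)=\max_{\lambda\in\Delta_m}\phi^\lambda_S(\mu)$.

Set $M:=\lceil(m-1)/\delta\rceil$ and $N:=M+m-1$. Let $\Lambda_\delta$ consist of the vectors $k/N\in\Delta_m$ with $k$ integer. For $\lambda\in\Delta_m$, the integers $\lceil M\lambda_i\rceil$ sum to at most $N$. Increasing them if necessary gives $\lambda'\in\Lambda_\delta$ with $\lambda\le(N/M)\lambda'\le(1+\delta)\lambda'$. Since $F_i\ge0$, we obtain $\phi_S^\lambda\le(1+\delta)\phi_S^{\lambda'}$. Finally, $N+m-1\le4(m-1)/\delta$, so $|\Lambda_\delta|=\binom{N+m-1}{m-1}\le(4e/\delta)^{m-1}$. $\square$

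### 2.2. The budget of a downward monotone set

A set $\Xi\subseteq\mathbb R^n_{\ge0}$ is *downward monotone* if $0\le\xi'\le\xi\in\Xi$ implies $\xi'\in\Xi$. Let $\bar\xi_j:=\max_{\xi\in\Xi}\xi_j$, and discard the coordinates with $\bar\xi_j=0$. We assume that some coordinate remains. The *budget* of $\Xi$ is

$$\Gamma:=\max_{\xi\in\Xi}\sum_j\xi_j/\bar\xi_j\ \ge1.$$

For $\{\xi\in[0,1]^n:\|\xi\|_1\le\Gamma\}$ with $1\le\Gamma\le n$, this is the usual parameter.

**Lemma 3.** *Let $A\ge0$ have $L$ rows and no zero column, let $r>0$, and let $\tilde\Xi:=\{\xi\ge0:A\xi\le r\}$.*

*(i) The budget of $\tilde\Xi$ is at most $L$.*

*(ii) Suppose that $\Xi=\{\xi\in\tilde\Xi:\xi\le u\}$ with $u>0$, and that each $f_i$ is nondecreasing in $\xi$. Set $\tilde f_i(y,\xi):=f_i(y,\xi\wedge u)$. Then $(\tilde\Xi,\mathcal Y,\tilde f)$ satisfies the same case of Assumption 1, and its values obey $\tilde z_{\rm seq}(q)\le z_{\rm seq}(q)$ and $\Phi(S)\le\tilde\Phi(S)$ for all $q$ and $S$.*

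*Proof.* (i) Assign each $j$ to a row $l$ with $\bar\xi_j=r_l/A_{lj}$. The terms $\xi_j/\bar\xi_j$ assigned to one row sum to at most 1.

(ii) The map $\xi\mapsto\xi\wedge u$ sends $\tilde\Xi$ into $\Xi$ and has concave components. Since $f_i$ is concave and nondecreasing, $\tilde f_i$ is concave. A strategy for $\Xi$ can be run on $\tilde\Xi$ by truncating each answer at $u_j$. Its value does not increase, because $\xi\in\tilde\Xi(S,\mu)$ implies $\xi\wedge u\in\Xi(S,\mu\wedge u)$. Finally, for $\mu\in\Xi$ we have $\Xi(S,\mu)\subseteq\tilde\Xi(S,\mu)$, and $\tilde f=f$ on $\Xi$. $\square$

Thus, for nondecreasing functions, a batch that competes with sequential strategies on $\tilde\Xi$ also does so on $\Xi$. In particular, the budgeted set behaves as if its budget were 1.

## 3. GENERAL CONVEX UNCERTAINTY

We first show how to merge all rounds into one. We then prove that the resulting bounds are tight, both in the number of queries and in the accuracy.

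### 3.1. Merging the rounds

We use Helly's theorem in the following form (Rockafellar 1970, Theorem 21.6). If finitely many convex subsets of $\mathbb R^d$, not necessarily closed, have empty intersection, then at most $d+1$ of them already have empty intersection.

**Lemma 4.** *Fix $\lambda\in\Delta_m$, a convex set $C\subseteq\Xi$, and $B_0\subseteq[n]$. Suppose that a strategy with schedule $(q_1,\dots,q_T)$ satisfies $\phi^\lambda_{B_0\cup S(\mu)}(\mu)\le z$ for all $\mu\in C$. Then there is a set $S$ with $|S|\le\prod_t(q_t+1)-1$ such that $\phi^\lambda_{B_0\cup S}\le z$ on $C$.*

*Proof.* We use induction on $T$. For $T=0$, take $S=\emptyset$. Otherwise, let $B$ be the first batch of the strategy, and let $K':=\prod_{t\ge2}(q_t+1)$. For each $S\subseteq[n]$ with $|S|\le K'-1$, consider the first-round answers for which $S$ is an insufficient follow-up,

$$D_S:=\{\mu_B:\ \mu\in C,\ \phi^\lambda_{B_0\cup B\cup S}(\mu)>z\}\subseteq\mathbb R^B.$$

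By Lemma 1, $D_S$ is the projection of a convex set, hence convex.

Let $a$ be any point of the projection of $C$ on $\mathbb R^B$. Apply the induction hypothesis to the convex set $\{\mu\in C:\mu_B=a\}$, to $B_0\cup B$, and to the remaining rounds of the strategy after answer $a$. It provides a set $S$ with $|S|\le K'-1$ and $a\notin D_S$. The finitely many sets $D_S$ therefore have empty intersection.

By Helly's theorem, there are $S^0,\dots,S^{q_1}$, possibly with repetitions, such that $D_{S^0}\cap\dots\cap D_{S^{q_1}}=\emptyset$. Let $S^*:=B\cup S^0\cup\dots\cup S^{q_1}$. If some $\mu\in C$ had $\phi^\lambda_{B_0\cup S^*}(\mu)>z$, then Lemma 1 would place $\mu_B$ in every $D_{S^k}$, which is impossible. Finally,

$$|S^*|\le q_1+(q_1+1)(K'-1)=(q_1+1)K'-1.\qquad\square$$

**Theorem 1.** *Let $K:=\prod_{t=1}^T(q_t+1)$.*

*(i) In case (A), $z_{\rm sim}(K-1)\le z(q_1,\dots,q_T)$.*

*(ii) In case (B), for every $\varepsilon\in(0,1]$, we have $z_{\rm sim}(Q)\le(1+\varepsilon)\,z(q_1,\dots,q_T)$ whenever $Q\ge(11/\varepsilon)^{m-1}(K-1)$.*

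*Proof.* Take a strategy of value at most $z$. Since $\phi^\lambda_S\le\phi_S$, Lemma 4 with $C=\Xi$ and $B_0=\emptyset$ gives, for each $\lambda$, a set $S_\lambda$ of size at most $K-1$ with $\phi^\lambda_{S_\lambda}\le z$ on $\Xi$. This proves (i). For (ii), query $\bigcup_{\lambda\in\Lambda_\varepsilon}S_\lambda$ and apply Lemmas 1 and 2. $\square$

In case (A), we thus have $z_{\rm sim}(2^q-1)\le z_{\rm seq}(q)\le z_{\rm sim}(q)$. Any lower bound for the single-batch problem with $2^q-1$ queries is a lower bound for the sequential one.

### 3.2. Tightness in the number of queries

The next result shows that $K-1$ cannot be lowered, even for a shortest path problem on a tree. It also shows that downward monotonicity alone does not prevent an exponential overhead.

**Theorem 2.** *(i) For every schedule with $q_t\ge1$, there is an instance of case (A) with finite $\mathcal Y$, linear costs and a downward monotone polytope $\Xi$ such that, for all $Q$,*

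$$z(q_1,\dots,q_T)\le T\qquad\text{and}\qquad z_{\rm sim}(Q)\ge T\Big(\frac K{Q+1}\Big)^{1/T}.$$

*(ii) For every $q$, there is an instance of case (B) with $m=2$, polytopes $\mathcal Y$ and $\Xi$, $\Xi$ downward monotone, and $f_1,f_2$ affine in each argument and nondecreasing in $\xi$, with the following property. For all $\varepsilon\ge0$, the inequality $z_{\rm sim}(Q)\le(1+\varepsilon)z_{\rm seq}(q)$ implies $Q+1\ge(2/(1+3\varepsilon))^q$.*

*Proof.* (i) Take a rooted tree of depth $T$ in which each node of depth $t-1$ has $q_t+1$ children. Each edge $e$ carries a parameter $\xi_e\ge0$, and $\Xi$ requires the parameters of the edges leaving any one node to sum to at most 1. The recourse is a path $(e_1,\dots,e_T)$ from the root to a leaf, with cost $\sum_t(q_t+1)\xi_{e_t}$.

In round $t$, query all but one of the edges leaving the current node. If one answer is at most $1/(q_t+1)$, follow that edge. Otherwise, the remaining edge has value below $1/(q_t+1)$ in every consistent scenario, and we follow it. This strategy has value at most $T$.

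Now fix $S$ with $|S|\le Q$. Let $N(v)$ be one plus the number of edges of $S$ in the subtree rooted at $v$. For $e=(v,v')$, set $\rho_e:=N(v')/N(v)$. At each internal node,

$$N(v)=1+\sum_{(v,v')\in S}N(v')+\sum_{(v,v')\notin S}\big(N(v')-1\big).$$

So the values $\rho_e$ of the queried edges leaving $v$, together with that of at most one unqueried edge leaving $v$, sum to at most 1.

Let $\mu_e:=\rho_e$ on $S$ and $\mu_e:=0$ elsewhere. Then $\mu\in\Xi$, and for every path, some scenario in $\Xi(S,\mu)$ equals $\rho_e$ on all edges of that path. The product of these values telescopes to $1/N(\text{root})\ge1/(Q+1)$. The inequality of arithmetic and geometric means gives the bound.

(ii) Take the same tree and set $\Xi$, with $T=q$ and all $q_t=1$. The recourse is a unit flow $y$ from the root to the leaves together with a number $\tau\in[-q,q]$. Let

$$f_1:=q+\tau+2\sum_{e\text{ left}}y_e\xi_e,\qquad f_2:=q-\tau+2\sum_{e\text{ right}}y_e\xi_e.$$

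Let $\hat\xi_e$ be the maximum of $\xi_e$ over $\Xi(S,\mu)$. The left edges leave distinct nodes, so they can attain these maxima simultaneously, and so can the right edges. Minimizing over $\tau$ equalizes $F_1$ and $F_2$ at $q+\sum_ey_e\hat\xi_e$. This is linear in $y$, hence minimized at a path.

Consequently, $\phi_S(\mu)$ equals $q$ plus half of its value in (i). We obtain $z_{\rm seq}(q)\le3q/2$ and $z_{\rm sim}(Q)\ge q+(q/2)\,(2^q/(Q+1))^{1/q}$, and the claim follows. $\square$

### 3.3. Tightness in the accuracy

We next show that the factors $2^q$ and $\varepsilon^{1-m}$ in Theorem 1(ii) are needed on the same instance. The construction hides a gadget at each point of a grid of multipliers. A sequential strategy finds the relevant grid point by the following procedure.

For an interval $I=[\alpha,\beta]$ with integer endpoints and length $|I|:=\beta-\alpha>0$, let $\chi_I$ be the function equal to 0 below $\alpha$, equal to 1 above $\beta$, and affine on $I$.

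**Lemma 5.** *Let $X$ be a random variable on $N\ge4$ consecutive integers, and let $\rho:=\lceil\log\log N\rceil$. By sequentially asking for at most $\rho$ expectations $\mathbb E\chi_I(X)$, with $I$ contained in the range of these integers, one can find a set $I^*$ of at most 9 integers and a function $U$ such that*

$$|U|\le\rho,\qquad\mathbb E\,U(X)=0,\qquad\mathbb E[X\,U(X)]\ge\mathbb P(X\notin I^*).$$

*Proof.* Start with the whole range as $I$. While $|I|>8$, ask for $t:=\mathbb E\chi_I(X)$ and set $x_0:=\alpha+t|I|$. Let $I'$ be the interval spanned by the integers $x\in I$ with $|x-x_0|<\sqrt{|I|}$.

The product $(x-x_0)(\chi_I(x)-t)$ is nonnegative everywhere and equals $(x-x_0)^2/|I|$ on $I$. Since $\chi_I(X)-t$ has mean zero,

$$\mathbb E\big[X(\chi_I(X)-t)\big]=\mathbb E\big[(X-x_0)(\chi_I(X)-t)\big]\ge\mathbb P(X\in I\setminus I').$$

Replace $I$ by $I'$ and repeat. We have $|I'|/4\le(|I|/4)^{1/2}$ and $N^{2^{-\rho}}\le2$, so the procedure stops within $\rho$ steps. Let $I^*$ be the set of integers in the last interval, and let $U$ be the sum of the functions $\chi_I-t$. $\square$

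**Theorem 3.** *For every $m\ge2$, there are constants $c_m,C_m,\varepsilon_m>0$ such that the following holds for all $\varepsilon\in(0,\varepsilon_m]$ and $q\ge C_m\log\log(1/\varepsilon)$. On some instance of case (B), with polytopes $\Xi$ and $\mathcal Y$ and with $m$ functions affine in each argument, $z_{\rm sim}(Q)\le(1+\varepsilon)z_{\rm seq}(q)$ implies*

$$Q\ge c_m\,2^q\,\big(\varepsilon\log(1/\varepsilon)\log\log(1/\varepsilon)\big)^{1-m}.$$

*Proof.* Fix integers $N\ge4$ and $h\ge1$, to be chosen at the end. Set

$$d:=m-1,\qquad J:=2^h,\qquad\rho:=\lceil\log\log N\rceil,\qquad\eta:=\frac1{4dN},\qquad\gamma:=\frac{\eta}{8d}.$$

For $k\in G:=\{N+1,\dots,2N\}^d$, define $\lambda^k\in\Delta_m$ by $\lambda^k_a:=\eta k_a$ for $a\le d$. Identify $u\in\mathbb R^d$ with $(u,0)\in\mathbb R^m$, and let

$$P_ku:=u-\big((\lambda^k)^\top u\big)\mathbf 1.$$

Then $(\lambda^k)^\top P_ku=0$ and $\|P_ku\|_\infty\le2\|u\|_\infty$. For the first unit vector $e_1$, we have $\|P_ke_1\|_\infty\le1$. Since $1/(4d)\le\lambda_1^k\le1/2$, we also have

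$$\sum_i\lambda^k_i\,|(P_ke_1)_i|=2\lambda^k_1(1-\lambda_1^k)\ge\frac1{4d}.\tag{1}$$

*The instance.* A scenario consists of a probability vector $p$ on $G$, a vector $\sigma\in\Delta_J$, and numbers $\omega_{kj}$ with $|\omega_{kj}|\le p_k$ for $k\in G$ and $j\in[J]$. It has further coordinates that are fixed linear functions of $(p,\sigma)$:

- the sums of $\sigma$ over all intervals of $[J]$;
- the sums $\sum_kp_k\chi_I(k_a)$, for all $a\le d$ and all intervals $I\subseteq[N+1,2N]$ with distinct integer endpoints.

The recourse consists of $v\in\Delta_J$ and vectors $u^k\in[-\rho-1,\rho+1]^d$ for $k\in G$. With $c_0:=2\rho+3$, define

$$(f_1,\dots,f_m):=c_0\mathbf 1+\sum_{k\in G}P_k\Big(p_ku^k+\eta\sum_jv_j\omega_{kj}\,e_1\Big)+\gamma\Big(J\sum_jv_j\sigma_j-1\Big)\mathbf 1.$$

These functions are affine in each argument, and they are nonnegative because $\eta+\gamma\le1$.

*A sequential strategy.* For each $a\le d$, apply Lemma 5 to the coordinate $k_a$ of a point $k$ drawn from $p$. This gives $I^*_a$ and $U_a$. Let $G^*:=G\cap\prod_aI^*_a$ and $U(k):=(U_a(k_a))_{a\le d}$.

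Next, find an index $j$ with $\sigma_j\le1/J$ in $h$ queries, by repeatedly moving to the lighter half of the current interval. Finally, query $p_k$ and $\omega_{kj}$ for all $k\in G^*$. In total, at most $d\rho+h+2\cdot9^d$ queries are made.

Choose $v:=e_j$. Set $u^k:=U(k)-\eta(\omega_{kj}/p_k)e_1$ if $k\in G^*$ and $p_k>0$, and $u^k:=U(k)$ otherwise. In every consistent scenario, Lemma 5 gives

$$\sum_kp_kP_kU(k)=-\eta\sum_a\mathbb E[k_aU_a(k_a)]\,\mathbf 1\le-\eta\sum_{k\notin G^*}p_k\,\mathbf 1.$$

The terms in $\omega_{kj}$ cancel for $k\in G^*$, and the others add at most $\eta\sum_{k\notin G^*}p_k$ to each $f_i$. The term in $\sigma$ is nonpositive. Hence the strategy has value at most $c_0$.

*Simultaneous queries.* Suppose that $|S|<N^dJ/2$. Then, for some $k$, the set $J_k$ of indices $j$ such that $\omega_{kj}$ is queried has fewer than $J/2$ elements. Let $\mu$ have $p_k=1$, $\omega=0$, and $\sigma$ uniform on a set of size $J/2$ containing $J_k$. Obtain $\xi^i\in\Xi(S,\mu)$ from $\mu$ by setting $\omega_{kj}:=\operatorname{sign}(P_ke_1)_i$ for $j\notin J_k$.

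Consider any recourse $y$, and let $s:=\sum_{j\in J_k}v_j$. By (1),

$$\sum_i\lambda_i^kf_i(y,\xi^i)\ge c_0+\frac{\eta(1-s)}{4d}+\gamma(2s-1)=c_0+\gamma.$$

So $\Phi(S)\ge c_0+\gamma$, where $\gamma/c_0=1/(32d^2N(2\rho+3))$.

*Parameters.* Take $N:=\lfloor1/(Cd^2\varepsilon\log\log(1/\varepsilon))\rfloor$ for a large absolute constant $C$. For small $\varepsilon$, we have $N\ge4$, $\gamma/c_0>\varepsilon$, and $2^\rho\le2\log(1/\varepsilon)$. For $C_m$ large, $h:=q-d\rho-2\cdot9^d$ is at least 1. The required number of simultaneous queries is then at least

$$N^d2^{h-1}=2^{q-2\cdot9^d-1}(N/2^\rho)^d,$$

which proves the claim. $\square$

## 4. DOWNWARD MONOTONE UNCERTAINTY

From now on, $\Xi$ is downward monotone with budget $\Gamma$. Rescaling the coordinates, we assume that $\bar\xi_j=1$ for all $j$. Then $\Xi\subseteq[0,1]^n$, every $\xi\in\Xi$ has $\|\xi\|_1\le\Gamma$, and $\mathbf 1_S/q\in\Xi$ whenever $|S|\le q$.

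Both upper bounds in this section rest on one observation. An adversary can afford to raise all $q$ answers by a small multiple of $1/q$, whichever queries are asked. A successful strategy must therefore end with a decision that is not too sensitive to its answers.

### 4.1. Affine majorants

The next lemma turns this observation into a statement that no longer involves a decision tree.

**Lemma 6.** *Suppose that some strategy makes at most $q$ queries and has value at most $z>0$. Let $\delta\in(0,1)$, $z'>z/(1-\delta)$, and $B:=2qz/\delta$. There is a finite set $\mathcal P$ and, for each $p\in\mathcal P$, a decision $y^p\in\mathcal Y$, a set $S^p$ with $|S^p|\le q$, and affine functions $\ell_i^p(\xi)=\alpha_i^p+(\beta_i^p)^\top\xi$ such that:*

*(a) $f_i(y^p,\xi)\le\ell_i^p(\xi)$ for all $\xi\in\Xi$ and $i\in[m]$;*

*(b) $\beta_i^p$ is supported on $S^p$, $\|\beta^p_i\|_1\le B$, and $0\le\alpha^p_i\le2B$;*

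*(c) for each $\lambda\in\Delta_m$, some probability vector $\pi$ on $\mathcal P$ satisfies $\sum_p\pi_p\sum_i\lambda_i\ell_i^p(\xi)\le z'$ for all $\xi\in\Xi$.*

*Proof.* Fix $\nu\in\Xi$ and let $\kappa:=\delta/(2q)$. Run the strategy, answering each query $j$ by $(1-\delta)\nu_j+\kappa$. These answers are legitimate, because $(1-\delta)\nu+\kappa\mathbf 1_{S'}\in\Xi$ for every $S'$ with $|S'|\le q$. Let $S$ be the final set of queries and $\mu:=(1-\delta)\nu+\kappa\mathbf 1_S$. In scenario $\mu$, the strategy receives exactly these answers. Hence some $y$ has $F_i(y,S,\mu)\le z$ for all $i$.

View $F_i(y,S,\cdot)$ as a concave function on the projection of $\Xi$ on $\mathbb R^S$. This projection contains the cube $\mu_S+[-\kappa,\kappa]^S$, by downward monotonicity and because $(1-\delta)\nu+\delta\mathbf 1_S/q\in\Xi$. So $\mu_S$ is an interior point, and the function has a supergradient $\beta_i$ there. Extend $\beta_i$ by zeros and set

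$$\ell_i(\xi):=F_i(y,S,\mu)+\beta_i^\top(\xi-\mu).$$

Then $\ell_i(\xi)\ge F_i(y,S,\xi)\ge f_i(y,\xi)\ge0$ on $\Xi$, which gives (a).

Evaluating $\ell_i$ at the vertex of the cube that minimizes it yields $\kappa\|\beta_i\|_1\le\ell_i(\mu)\le z$, that is, $\|\beta_i\|_1\le B$. Moreover, $0\le\ell_i(0)\le z+\|\beta_i\|_1\le2B$. This gives (b).

Since $\mu=(1-\delta)\nu+\delta\,\mathbf 1_S/(2q)$ and $\ell_i$ is affine and nonnegative on $\Xi$, we have $\ell_i(\nu)\le z/(1-\delta)<z'$. As $\nu$ ranges over $\Xi$, the open sets $\{\xi:\ell_i(\xi)<z'\text{ for all }i\}$ therefore cover $\Xi$. Let $\mathcal P$ index a finite subcover. For each $\lambda$, we get

$$\max_{\xi\in\Xi}\min_{p\in\mathcal P}\sum_i\lambda_i\ell_i^p(\xi)\le z',$$

and the minimax theorem gives (c). $\square$

### 4.2. Continuous recourse

In case (B), the decisions of Lemma 6 can be averaged. This suggests the following convex relaxation. Its variables are a scalar $\zeta$ and, for each $\lambda\in\Lambda_\delta$, a decision $y^\lambda\in\mathcal Y$ and affine functions $\ell^\lambda_i(\xi)=\alpha^\lambda_i+(\beta^\lambda_i)^\top\xi$:

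$$\begin{aligned}\inf\quad&\zeta\\ \text{s.t.}\quad&f_i(y^\lambda,\xi)\le\ell_i^\lambda(\xi)&&\text{for all }\xi\in\Xi,\ i\in[m],\ \lambda\in\Lambda_\delta,\\ &\textstyle\sum_i\lambda_i\ell_i^\lambda(\xi)\le\zeta&&\text{for all }\xi\in\Xi,\ \lambda\in\Lambda_\delta,\\ &\|\beta_i^\lambda\|_1\le2q\zeta/\delta&&\text{for all }i\in[m],\ \lambda\in\Lambda_\delta.\end{aligned}\tag{R}$$

The affine functions here are bounds on the constraints. The recourse itself is not restricted, and is chosen optimally once the answers are known.

**Lemma 7.** *Let (B) hold and $\delta\in(0,1)$. The value of (R) is at most $z_{\rm seq}(q)/(1-\delta)$. Conversely, for any feasible point of (R), the set*

$$S:=\{j:\ \beta^\lambda_{ij}>\delta\zeta/\Gamma\text{ for some }i\in[m],\ \lambda\in\Lambda_\delta\}$$

*satisfies $|S|\le2m|\Lambda_\delta|\,\Gamma q/\delta^2$ and $\Phi(S)\le(1+\delta)^2\zeta$.*

*Proof.* For each $\lambda\in\Lambda_\delta$, take $\pi$ from Lemma 6(c), and set $y^\lambda:=\sum_p\pi_py^p$ and $\ell^\lambda_i:=\sum_p\pi_p\ell_i^p$. By convexity of $f_i$ in $y$, this point is feasible with $\zeta=z'$. The first claim follows.

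For the second, the norm constraint leaves each $\beta_i^\lambda$ with at most $2\Gamma q/\delta^2$ entries above the threshold. This bounds $|S|$.

Now fix $\mu\in\Xi$, and let $\mu^\circ$ agree with $\mu$ on $S$ and vanish elsewhere. Downward monotonicity gives $\mu^\circ\in\Xi$. For $\xi\in\Xi(S,\mu)$,

$$f_i(y^\lambda,\xi)\le\ell_i^\lambda(\mu^\circ)+\sum_{j\notin S}\beta^\lambda_{ij}\xi_j\le\ell_i^\lambda(\mu^\circ)+\delta\zeta.$$

Maximizing over $\xi$ and summing with weights $\lambda_i$ yields $\phi_S^\lambda(\mu)\le(1+\delta)\zeta$. Lemma 2 completes the proof. $\square$

**Theorem 4.** *Let (B) hold, let $\Xi$ be downward monotone with budget $\Gamma$, and let $\varepsilon\in(0,1]$.*

*(i) There is a set $S$ with $\Phi(S)\le(1+\varepsilon)z_{\rm seq}(q)$ and*

$$|S|\le50\,m\,(55/\varepsilon)^{m-1}\,\Gamma q/\varepsilon^2.$$

*(ii) Suppose that $\Xi$ and $\mathcal Y$ are polytopes given by rational inequalities, and that the $f_i$ are affine in each argument with rational coefficients. For fixed $m$, such a set can be computed in time polynomial in the input size and $1/\varepsilon$.*

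*(iii) Under the hypotheses of Lemma 3(ii), both statements hold with $L$ in place of $\Gamma$.*

*(iv) For $\varepsilon<1/2$ and $m\ge2$, there are instances with $\Gamma=1$ on which every set $S$ with $\Phi(S)\le(1+\varepsilon)z_{\rm seq}(q)$ has at least $\lfloor q/2\rfloor$ elements.*

*Proof.* (i) Apply Lemma 7 with $\delta:=\varepsilon/5$, for which $(1+\delta)^2/(1-\delta)\le1+\varepsilon$.

(ii) The numbers $\bar\xi_j$ and $\Gamma$ are computed by linear programming. Each semi-infinite constraint of (R) is a robust linear constraint over a polytope, and can be dualized. So (R) is a linear program with $|\Lambda_\delta|$ blocks of polynomial size. We solve it and round its solution by Lemma 7.

(iii) Apply (i) to $(\tilde\Xi,\mathcal Y,\tilde f)$ and use Lemma 3. For the computation, monotonicity shows that the first constraint of (R) is equivalent to $f_i(y^\lambda,v)\le\ell_i^\lambda(\xi)$ for all $(v,\xi)$ with $\xi\in\tilde\Xi$, $0\le v\le u$, and $v\le\xi$. This is again a robust linear constraint over a polytope.

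(iv) We may assume that $s:=\lfloor q/2\rfloor\ge1$. Let $\Xi:=\{\xi\in\mathbb R^{2s}_{\ge0}:\|\xi\|_1\le1\}$, $\mathcal Y:=[0,1]$, and

$$f_1:=y+\sum_{j\le s}\xi_j,\qquad f_2:=1-y+\sum_{j>s}\xi_j.$$

If $m>2$, repeat $f_2$. After querying everything, we can equalize $f_1$ and $f_2$ at a value of at most 1. If $|S|<s$, each half contains an unqueried parameter. Then $F_1+F_2=3$ at $\mu=0$, so $\Phi(S)\ge3/2$. $\square$

The fractional knapsack model of Karabas et al. (2026) has two nondecreasing uncertain constraints and $L=1$. With violations measured as in Section 1, one batch of $O(q/\varepsilon^3)$ queries therefore competes with every sequential strategy, whatever the number of items and the uncertainty budget.

### 4.3. Discrete recourse

When $\mathcal Y$ is not convex, the decisions of Lemma 6 cannot be averaged. Instead, we keep a few of them and make all of their queries. They are selected by the rounding argument of Beck and Fiala (1981), which we recall in the form needed.

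**Lemma 8.** *Let $(a^p)_{p\in\mathcal P}$ be finitely many vectors with $\|a^p\|_1\le D$, and let $s_p\ge0$. There are integers $n_p\in\{\lfloor s_p\rfloor,\lceil s_p\rceil\}$ with $\|\sum_p(n_p-s_p)a^p\|_\infty\le D$.*

*Proof.* Start from $n_p:=s_p$, and let $\mathcal F$ be the current set of indices with $n_p$ fractional. Call coordinate $j$ active if $\sum_{p\in\mathcal F}|a^p_j|>D$. While $\mathcal F\neq\emptyset$, there are fewer than $|\mathcal F|$ active coordinates. We can thus move $(n_p)_{p\in\mathcal F}$ in a direction that preserves all active coordinates of $\sum_pn_pa^p$, until another variable becomes integer. A coordinate has no error when it first becomes inactive. Afterwards, each remaining variable changes by at most 1 in total, so the error is at most $D$. $\square$

**Theorem 5.** *(i) Let (A) hold, let $\Xi$ be downward monotone with budget $\Gamma$, and let $\varepsilon\in(0,1]$. There is a set $S$ with*

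$$\Phi(S)\le(1+\varepsilon)z_{\rm seq}(q)\qquad\text{and}\qquad|S|\le405\,\Gamma q^2/\varepsilon^2.$$

*Under the hypotheses of Lemma 3(ii), $\Gamma$ can be replaced by $L$.*

*(ii) For all positive integers $a$ and $s$, there is an instance of case (A) with $\Gamma=1$, finite $\mathcal Y$ and nondecreasing linear costs such that $z_{\rm seq}(3as)\le1$ and $z_{\rm sim}(s^2)\ge a/2$. In particular, for $q\ge15$, a guarantee of $2z_{\rm seq}(q)$ can require more than $\lfloor q/15\rfloor^2$ simultaneous queries.*

*Proof.* (i) Let $\delta:=\varepsilon/5$ and $M:=\lceil16\Gamma q/\delta^2\rceil$. Take $\mathcal P$ and $\pi$ from Lemma 6, dropping the index $i$. The vectors $a^p:=(B,\alpha^p,\beta^p)$ satisfy $\|a^p\|_1\le4B$. Apply Lemma 8 with $s_p:=M\pi_p$.

The first coordinate gives $|\sum_pn_p-M|\le4$. The other coordinates give, for all $\xi\in\Xi$,

$$\sum_pn_p\ell^p(\xi)\le Mz'+4B(1+\Gamma)\le Mz'+\frac{16\Gamma qz}{\delta}\le(1+\delta)Mz'.$$

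Let $S$ be the union of the sets $S^p$ with $n_p>0$. Then $|S|\le q(M+4)\le405\,\Gamma q^2/\varepsilon^2$.

For every $\mu\in\Xi$, some $p$ with $n_p>0$ satisfies

$$\ell^p(\mu)\le\frac{(1+\delta)Mz'}{M-4}\le(1+\delta)^2z'.$$

The function $\ell^p$ is constant on $\Xi(S,\mu)$ and dominates $f_1(y^p,\cdot)$. Hence $\Phi(S)\le(1+\delta)^2z'$. Letting $z'$ decrease to $z/(1-\delta)$ proves the bound. The variant with $L$ follows from Lemma 3.

(ii) Let $h:=as$. The recourse selects one of $h+a-1$ routes. Each route has its own *main* parameter, with cost coefficient $h$, and its own $s$ *minor* parameters, with cost coefficient $a$. All parameters are nonnegative and sum to at most 1.

First query all main parameters, and let $\sigma$ be their sum. Each of the $a$ smallest is at most $\sigma/h$. Then query the minor parameters of these $a$ routes. On one of them, the minor parameters sum to at most $(1-\sigma)/a$, so that route costs at most $\sigma+(1-\sigma)=1$. This takes $2h+a-1\le3as$ queries.

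Now let $|S|\le s^2$. At most $s$ routes have all their minor parameters in $S$. Let $\mu$ equal $1/(2s)$ on the main parameters of these routes and zero elsewhere. Each of these routes costs $h/(2s)=a/2$ in scenario $\mu$. Any other route has an unqueried minor parameter, which can still be raised to $1/2$, for a cost of $a/2$. Thus $\Phi(S)\ge a/2$.

The last claim is the case $a=5$ and $s=\lfloor q/15\rfloor$. $\square$

**Remark 2.** The linear dependence on $\Gamma$ in Theorems 4 and 5 is close to optimal. The binary trees of Theorem 2 have $\Gamma=L=2^q-1$, and for $\varepsilon=1/(3q)$ they require $Q+1\ge2^q/e$. So no bound of the form $\Gamma^{1-c}\,\mathrm{poly}(q,1/\varepsilon)$ with $c>0$ is possible, even for $m\le2$.

## 5. CONCLUSION

We compared sequential and simultaneous information discovery by counting queries. For a single uncertain function over a convex set, the worst-case price of using one batch is exactly $\prod_t(q_t+1)-1$ queries. Over downward monotone sets of bounded budget and at fixed accuracy, it is quadratic for discrete recourse with one uncertain function, and linear for continuous recourse with a fixed number of uncertain constraints. In the latter setting, single-batch models lose only a constant factor in the number of queries, and for polyhedral data a suitable batch can be found by linear programming.

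Several questions remain open. We do not know the exact exponent of $1/\varepsilon$ in Theorem 1(ii) when $q$ is fixed, nor whether the exponential dependence on $m$ in Theorem 4 is necessary. Discrete recourse with several uncertain constraints is not covered, since Lemma 2 relies on convexity.
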